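\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dn}[1]{\|#1\|_\star}
\newcommand{\clip}{\mathrm{clip}_\tau}

\title{High-Probability Bounds from Mean-Square Bounds for\\
Non-Convex Optimization with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky and Mehta proved that clipped, normalized SGD with momentum reaches
average gradient norm $O(\log(T/\delta)\,T^{-\frac{p-1}{3p-2}})$ with
probability $1-\delta$, in any smooth norm, when the stochastic gradients have
bounded $p$th moments for some $p\in(1,2]$. We give a one-page, self-contained
proof. It uses no concentration inequality for vectors, no Freedman inequality
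and no union bound. The theorem follows from the usual \emph{in-expectation}
recursion for the momentum error and one application of Markov's inequality.
The proof also improves $\log(T/\delta)$ to $\sqrt{\log(2/\delta)}$. Short
variations recover the accompanying theorems on second-order smooth losses and
on burn-in, and show that a high-probability bound on the average gradient
holds with no clipping at all.
\end{abstract}

\section{Momentum and Heavy Tails}\label{sec:intro}

Stochastic gradient methods address the problem
\begin{align*}
  \min_w F(w)=\E_z[f(w,z)]
\end{align*}
using one sampled gradient $\nabla f(w_t,z_t)$ per step. When $F$ is smooth
but not convex, the goal is to make $\nabla F(w_t)$ small. Zhang et
al.~\cite{zhang2020} argued that the sampled gradients of attention models are
best described by a bound on their $p$th moment for some $p\in(1,2]$, and
obtained the rate $T^{-\frac{p-1}{3p-2}}$ in expectation for clipped SGD.
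Cutkosky and Mehta \cite[Theorem 2]{cm2021} added momentum and normalization,
and showed that with probability $1-\delta$,
\begin{align}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}
  \le O\left(\frac{\log(T/\delta)}{T^{\frac{p-1}{3p-2}}}\right)
  \label{eqn:cm}
\end{align}
whenever the dual norm $\dn{\cdot}$ is smooth.

The proofs of (\ref{eqn:cm}) that we know all show that the momentum is
accurate at \emph{every} step. They unroll its error into a weighted sum of
random vectors, prove that the sum concentrates, and take a union bound over
time. In \cite{cm2021}, concentration comes from an inductive reduction of
vector martingales to scalar ones, followed by two applications of Freedman's
inequality. Liu, Zhang and Zhou \cite{liu2023} weaken the moment assumption
and keep this reduction. One can instead quote the Banach-space inequalities
of Pinelis \cite{pinelis1994}, or their version for truncated vectors
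\cite{whitehouse}. The work then lies in the quoted result, which is proved by
regularizing the norm and expanding its hyperbolic cosine to second order. A
recent general treatment of momentum under light tails \cite{luo2026} also
rests on a vector Freedman inequality.

We remove this part of the proof using two observations. First, a normalized
step can do only limited harm. If $G$ bounds the true gradient, then a
momentum error $\epsilon_t$ costs only $\min(G,\dn{\epsilon_t})$, and only the
time average of this cost matters. Second, if a nonnegative process contracts
in expectation, then its capped time average automatically has an exponential
upper tail. The squared momentum error is such a process. The norm therefore
enters the probabilistic argument only through a second moment, which is
exactly what the smoothness assumption controls.

The closest earlier idea is due to H\"ubler, Fatkhullin and He
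\cite{hubler2025}. They analyze mini-batch normalized SGD by applying scalar
concentration to the cosine between the step and the gradient, and our first
observation is a form of their remark that this cosine is bounded. They report
that technical difficulties prevent an extension to momentum. Our second
observation is a special case of a classical device for Markov chains, the
multiplicative supermartingale of Donsker and Varadhan \cite{dv1975}; see also
\cite{km2005}. The other ingredients are standard: the descent inequality
comes from \cite{cm2020,cm2021}, the clipping estimates from \cite{zhang2020},
and mean-square recursions for moving averages appear, for example, in
\cite{wang2017}. Our contribution is to show that these ingredients suffice.
We prove each of them below. For clipped SGD in Euclidean space, a different
algorithm, the $\log T$ factor was removed earlier in \cite{nguyen2023}.

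\medskip\noindent
\textbf{Paper Organization:} Section \ref{sec:setup} fixes the setting.
Section \ref{sec:main} contains the entire proof of (\ref{eqn:cm}), namely
Lemma \ref{lem:scalar} and Theorem \ref{thm:main}. Sections \ref{sec:igt} and
\ref{sec:noclip} and the appendices treat extensions, and that proof uses
nothing from them.

\subsection{Setup and assumptions}\label{sec:setup}

The setting is that of \cite{cm2021}. Let $\B$ be a Banach space with norm
$\|\cdot\|$, let $\B^\star$ be its dual with norm $\dn{\cdot}$, and let
$\langle\cdot,\cdot\rangle$ denote the duality pairing. The function
$\dn{\cdot}^2$ is Fr\'echet differentiable, and there is a $C\ge1$ such that
\begin{align}
  \dn{x+y}^2\le\dn{x}^2+\langle\nabla\dn{x}^2,y\rangle+C\dn{y}^2
  \qquad\text{for all }x,y\in\B^\star. \label{eqn:banach}
\end{align}
For each $v\in\B^\star$ there is a unit vector $d(v)\in\B$, chosen measurably,
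with $\langle v,d(v)\rangle=\dn{v}$.

The objective $F:\B\to\R$ is $L$-smooth for some $L>0$, meaning that
$\dn{\nabla F(w)-\nabla F(w')}\le L\|w-w'\|$. Integrating along a segment
gives
\begin{align}
  F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2.
  \label{eqn:smooth}
\end{align}
For some $p\in(1,2]$ and $G>0$, the sampled gradients satisfy
\begin{align*}
  \E_z[\nabla f(w,z)]=\nabla F(w),\qquad
  \E_z[\dn{\nabla f(w,z)}^p]\le G^p\qquad\text{for all }w.
\end{align*}
By Jensen's inequality, $\dn{\nabla F(w)}\le G$. The samples $z_1,z_2,\dots$
are i.i.d., and $\E_t$ denotes expectation given $z_1,\dots,z_t$. We write
$\clip(v)=v\min(1,\tau/\dn{v})$, with $\clip(0)=0$. Throughout,
$\delta\in(0,1)$ and $\Delta=F(w_1)-F(w_{T+1})\le F(w_1)-\inf F$.

\section{Normalized SGD with Momentum}\label{sec:main}

All of the passage from expectation to high probability takes place in the
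following lemma about real numbers. It assumes nothing about the tails or the
increments of the process.

\begin{Lemma}\label{lem:scalar}
Let $\alpha\in(0,1]$ and $\mu\ge0$. Let $Y_0,\dots,Y_T$ be a nonnegative
adapted process, with $Y_0\le1$, such that
$\E_{t-1}[Y_t]\le(1-\alpha)Y_{t-1}+\alpha\mu$ for $1\le t\le T$. Then with
probability at least $1-\delta$,
\begin{align*}
  \frac1T\sum_{t=1}^T\min(1,Y_t)\le2\mu+\frac{2\log(2/\delta)}{\alpha T}.
\end{align*}
\end{Lemma}

\begin{algorithm}[h]
\caption{Clipped normalized SGD with momentum \cite{cm2021}}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $w_1\in\B$, $\eta>0$, $\alpha\in(0,1]$, $\tau>0$,
horizon $T$. Put $\beta=1-\alpha$ and $m_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $g_t=\clip(\nabla f(w_t,z_t))$
\STATE $m_t=\beta m_{t-1}+\alpha g_t$
\STATE $w_{t+1}=w_t-\eta\,d(m_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
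Run Algorithm \ref{alg:main} with $\alpha=bT^{-\frac{p}{3p-2}}$,
$\eta=sT^{-\frac{2p-1}{3p-2}}$ and $\tau=G/\alpha^{1/p}$, where $b,s>0$ are
arbitrary subject to $\alpha\le1$. Then with probability at least $1-\delta$,
\begin{align*}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}
  \le\frac{1}{T^{\frac{p-1}{3p-2}}}\left(\frac{\Delta}{s}+\frac{4Ls}{b}
  +9\sqrt C\,G\,b^{\frac{p-1}{p}}+3G\sqrt{\frac{\log(2/\delta)}{b}}\right).
\end{align*}
\end{Theorem}

The algorithm, parameters and hypotheses are those of
\cite[Theorem 2]{cm2021}, where the constant in (\ref{eqn:cm}) likewise
depends on $L,G,b,s,C$ and $\Delta$. Theorem \ref{thm:main} is therefore that
result with $\sqrt{\log(2/\delta)}$ in place of $\log(T/\delta)$.

To see informally why a second moment is enough, suppose that the momentum
error jumps to $MG$. It decays back to $G$ in about $(\log M)/\alpha$ steps,
and each of those steps has bounded cost. The damage is thus proportional to
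$\log M$, and a polynomial tail for $M$ is an exponential tail for $\log M$.

Accuracy at every step remains of interest in itself, since it gives monotone
progress after a burn-in period. The next statement is proved separately in
Appendix \ref{app:burnin}.

\begin{Theorem}\label{thm:burnin}
Run Algorithm \ref{alg:main} with $\tau=G/\alpha^{1/p}$, and put
$\Lambda=L\eta/\alpha$. Fix $K\ge3+3\sqrt C+2\log(T/\delta)$ and define
\begin{align*}
  \zeta=\Lambda+KG\alpha^{\frac{p-1}{p}},\qquad
  t_0=\max\left(1,\left\lceil\alpha^{-1}\log(G/\zeta)\right\rceil\right).
\end{align*}
With probability at least $1-\delta$, the following hold for all
$t_0\le t\le T$.
\begin{enumerate}
\item[(i)] $\dn{m_t-\nabla F(w_t)}\le2\zeta$.
\item[(ii)] If $\dn{m_t}\ge12\zeta+L\eta$, then
$F(w_{t+1})<F(w_t)-\frac\eta2\dn{m_t}$. Otherwise
$\dn{\nabla F(w_t)}\le14\zeta+L\eta$.
\item[(iii)] If $t_0\le T/2$ and $t$ minimizes $\dn{m_t}$ over this range,
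then $\dn{\nabla F(w_t)}\le\frac{2\Delta}{\eta T}+L\eta+8\zeta
+\frac{4G}{\alpha T}$.
\end{enumerate}
\end{Theorem}

With the parameters of Theorem \ref{thm:main} and the larger value of $K$ used
in \cite{cm2021}, this gives \cite[Theorem 3]{cm2021}. Indeed
$t_0\le1+\alpha^{-1}\log(1/\alpha)=o(T)$, so the condition $t_0\le T/2$ can
fail only for $T$ below a constant, where the bound $\dn{\nabla F}\le G$ is
enough.

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Let $h_t=Y_t/(1+Y_t)$, so that $\frac12\min(1,Y_t)\le h_t\le\log(1+Y_t)$. By
the hypothesis,
\begin{align*}
  \E_{t-1}[1+Y_t]\le(1+Y_{t-1})(1-\alpha h_{t-1}+\alpha\mu)
  \le(1+Y_{t-1})\,e^{-\alpha(h_{t-1}-\mu)}.
\end{align*}
Thus $M_t=(1+Y_t)\exp\big(\alpha\sum_{k=0}^{t-1}(h_k-\mu)\big)$ satisfies
$\E_{t-1}[M_t]\le M_{t-1}$, and so $\E[M_T]\le2$. By Markov's inequality,
$M_T\le2/\delta$ with probability at least $1-\delta$. Since $h_0\ge0$ and
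$\alpha h_T\le\log(1+Y_T)$, on this event
\[
  \alpha\sum_{t=1}^T\left(\tfrac12\min(1,Y_t)-\mu\right)
  \le\alpha\sum_{t=1}^T(h_t-\mu)\le\log M_T\le\log(2/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $w_0=w_1$ and $\epsilon_t=m_t-\nabla F(w_t)$, so that
$\dn{\epsilon_0}\le G$. Abbreviate
\begin{align*}
  r=\alpha\tau=G\alpha^{\frac{p-1}{p}},\qquad
  \Lambda=L\eta/\alpha,\qquad R=\Lambda+3\sqrt C\,r.
\end{align*}

\emph{Descent.} We have
$\langle\nabla F(w_t),d(m_t)\rangle\ge\dn{m_t}-\dn{\epsilon_t}
\ge\dn{\nabla F(w_t)}-2\dn{\epsilon_t}$. The same pairing is also at least
$-G\ge\dn{\nabla F(w_t)}-2G$. Use the better of the two bounds in
(\ref{eqn:smooth}) and sum over $t$:
\begin{align}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}\le\frac{\Delta}{\eta T}+\frac{L\eta}2
  +\frac2T\sum_{t=1}^T\min(G,\dn{\epsilon_t}). \label{eqn:descent}
\end{align}

\emph{The mean-square recursion.} Every $v$ satisfies
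$\dn{v-\clip(v)}\le\tau^{1-p}\dn{v}^p$ and
$\dn{\clip(v)}^2\le\tau^{2-p}\dn{v}^p$. Writing $\bar g_t=\E_{t-1}[g_t]$ and
$\xi_t=g_t-\bar g_t$, and using $\tau^{1-p}G^p=r$, we get
\begin{align}
  \dn{\bar g_t-\nabla F(w_t)}\le r,\qquad
  \E_{t-1}\dn{\xi_t}^2\le4\,\E_{t-1}\dn{g_t}^2\le4r^2/\alpha.
  \label{eqn:clip}
\end{align}
The momentum update can be written as
\begin{align}
  \epsilon_t=\beta\epsilon_{t-1}+\alpha q_t+\alpha\xi_t,
  \qquad\text{where}\quad
  \alpha q_t=\beta\nabla F(w_{t-1})+\alpha\bar g_t-\nabla F(w_t).
  \label{eqn:rec}
\end{align}
The vector $q_t$ is determined by $z_1,\dots,z_{t-1}$, and
$\dn{q_t}\le\Lambda+r$ by $L$-smoothness and (\ref{eqn:clip}). Apply
(\ref{eqn:banach}) with $x=\beta\epsilon_{t-1}+\alpha q_t$ and
$y=\alpha\xi_t$. The linear term has conditional mean zero, and
$\dn{\cdot}^2$ is convex, so
\begin{align*}
  \E_{t-1}\dn{\epsilon_t}^2
  \le\beta\dn{\epsilon_{t-1}}^2+\alpha(\Lambda+r)^2+4C\alpha r^2
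  \le(1-\alpha)\dn{\epsilon_{t-1}}^2+\alpha R^2.
\end{align*}

\emph{Conclusion.} Lemma \ref{lem:scalar} now applies to
$Y_t=\dn{\epsilon_t}^2/G^2$ with $\mu=R^2/G^2$. Together with Cauchy--Schwarz,
it shows that with probability at least $1-\delta$,
\begin{align*}
  \frac1T\sum_{t=1}^T\min(G,\dn{\epsilon_t})
  \le G\Big(\frac1T\sum_{t=1}^T\min(1,Y_t)\Big)^{1/2}
  \le\sqrt2\,R+G\sqrt{\frac{2\log(2/\delta)}{\alpha T}}.
\end{align*}
Since $2\sqrt2\le3$, the right side of (\ref{eqn:descent}) is then at most
\begin{align*}
  \frac{\Delta}{\eta T}+\frac{4L\eta}{\alpha}
  +9\sqrt C\,G\alpha^{\frac{p-1}{p}}+3G\sqrt{\frac{\log(2/\delta)}{\alpha T}}.
\end{align*}
Substituting the values of $\alpha$ and $\eta$ gives the four terms in the
statement.
\end{proof}

\section{Second-Order Smooth Losses}\label{sec:igt}

Suppose now that, in addition, the Hessian of $F$ is $\rho$-Lipschitz in
operator norm. For this case Cutkosky and Mehta \cite{cm2020,cm2021} sample
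the gradient at an extrapolated point, which reduces the lag of the momentum
behind the true gradient. The only change to Algorithm \ref{alg:main} is that,
with $w_0=w_1$,
\begin{align}
  g_t=\clip(\nabla f(x_t,z_t)),\qquad
  x_t=w_t+\frac\beta\alpha(w_t-w_{t-1}). \label{eqn:igt}
\end{align}

\begin{Theorem}\label{thm:igt}
Run Algorithm \ref{alg:main} with the modification (\ref{eqn:igt}) and
$\tau=G/\alpha^{1/p}$, and put $\Lambda=\rho\eta^2/\alpha^2$. Then with
probability at least $1-\delta$,
\begin{align}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}\le\frac{\Delta}{\eta T}+\frac{L\eta}2
  +4\Lambda+14\sqrt C\,G\alpha^{\frac{p-1}{p}}
  +\frac{4G\log(2/\delta)}{\alpha T}. \label{eqn:igtbound}
\end{align}
For $\alpha=bT^{-\frac{2p}{5p-3}}\le1$ and $\eta=sT^{-\frac{3p-1}{5p-3}}$, the
right side is
\begin{align*}
  O\left(T^{-\frac{2p-2}{5p-3}}+\log(2/\delta)\,T^{-\frac{3p-3}{5p-3}}\right).
\end{align*}
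Theorem \ref{thm:burnin} also holds for this algorithm, with this value of
$\Lambda$.
\end{Theorem}

This implies \cite[Theorems 5 and 6]{cm2021}, and the leading term of the
average no longer carries a logarithm. The proof of (\ref{eqn:igtbound}), in
Appendix \ref{app:ext}, applies Lemma \ref{lem:scalar} to a smoothed norm of
$\epsilon_t$ in place of the squared norm.

\section{Momentum Without Clipping}\label{sec:noclip}

In the proof of Theorem \ref{thm:main}, clipping served only to supply a
finite second moment. The smoothed norm does not need one, so we may take
$\tau=\infty$. We may also drop the bound on the true gradient.

\begin{Theorem}\label{thm:noclip}
Replace the moment bound of Section \ref{sec:setup} by
$\E_z[\dn{\nabla f(w,z)-\nabla F(w)}^p]\le\sigma^p$ for some $\sigma>0$, and
run Algorithm \ref{alg:main} with $g_t=\nabla f(w_t,z_t)$. Then with
probability at least $1-\delta$,
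\begin{align*}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}\le\frac{\Delta}{\eta T}
  +\frac{5L\eta}{\alpha}+14\sqrt C\,\sigma\alpha^{\frac{p-1}{p}}
  +4\left(\frac{\dn{\nabla F(w_1)}}{\alpha T}+\frac{L\eta}{\alpha}\right)
  \log\frac2\delta.
\end{align*}
For $\alpha$ and $\eta$ as in Theorem \ref{thm:main}, this is
$O\big(\log(2/\delta)\,T^{-\frac{p-1}{3p-2}}\big)$.
\end{Theorem}

The proof is in Appendix \ref{app:ext}. For unclipped normalized momentum,
this rate is known in expectation \cite{hubler2025,liuzhou2025,hubler2026}. A
bound with logarithmic dependence on $1/\delta$ is noted as missing in
\cite{hubler2025,kornilov2025}, and we are not aware of a later one.

\section{Conclusion}

The high-probability theorem of \cite{cm2021} follows from a mean-square
recursion, because normalization caps the cost of an error and momentum
forgets errors geometrically. Exponential moments of the error are needed here
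only for the burn-in statement, which concerns every individual step. Lemma
\ref{lem:scalar} does not depend on the form of the gradient estimator, so it
may also be useful for other normalized methods whose error contracts in
expectation.

\begin{thebibliography}{99}

\bibitem{cm2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem{cm2021}
A.~Cutkosky and H.~Mehta.
High-probability bounds for non-convex stochastic optimization with heavy
tails. In \emph{NeurIPS}, 2021. arXiv:2106.14343.

\bibitem{dv1975}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time,
I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem{hajek1982}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Advances in Applied Probability}, 14:502--525, 1982.

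\bibitem{hubler2025}
F.~H\"ubler, I.~Fatkhullin, and N.~He.
From gradient clipping to normalization for heavy tailed SGD.
In \emph{AISTATS}, 2025. arXiv:2410.13849.

\bibitem{hubler2026}
F.~H\"ubler, T.~Pethick, and S.~Sra.
Free heavy-tailed lunch for Muon: A theoretical justification of empirical
success. arXiv:2606.14560, 2026.

\bibitem{km2005}
I.~Kontoyiannis and S.~P. Meyn.
Large deviations asymptotics and the spectral theory of multiplicatively
regular Markov processes. \emph{Electronic Journal of Probability},
10:61--123, 2005.

\bibitem{kornilov2025}
N.~Kornilov, P.~Zmushko, A.~Semenov, M.~Ikonnikov, A.~Gasnikov, and
A.~Beznosikov.
Sign operator for coping with heavy-tailed noise in non-convex optimization:
High probability bounds under $(L_0,L_1)$-smoothness. arXiv:2502.07923, 2025.

\bibitem{laruelle}
S.~Laruelle and G.~Pag\`es.
Stochastic approximation with averaging innovation applied to finance.
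arXiv:1007.3578, 2010.

\bibitem{liu2023}
Z.~Liu, J.~Zhang, and Z.~Zhou.
Breaking the lower bound with (little) structure: Acceleration in non-convex
stochastic optimization with heavy-tailed noise. In \emph{COLT}, 2023.

\bibitem{liuzhou2025}
Z.~Liu and Z.~Zhou.
Nonconvex stochastic optimization under heavy-tailed noises: Optimal
convergence without gradient clipping. In \emph{ICLR}, 2025.

\bibitem{luo2026}
Z.~Luo, A.~Upadhyay, M.~B. Sahin, S.~B. Moon, A.~Makur, and A.~Hashemi.
Unified high-probability analysis of stochastic variance-reduced estimation.
arXiv:2605.15388, 2026.

\bibitem{nguyen2023}
T.~D. Nguyen, A.~Ene, and H.~L. Nguyen.
Improved convergence in high probability of clipped gradient methods with
heavy tails. arXiv:2304.01119, 2023.

\bibitem{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

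\bibitem{wang2017}
M.~Wang, E.~X. Fang, and H.~Liu.
Stochastic compositional gradient descent: Algorithms for minimizing
compositions of expected-value functions. \emph{Mathematical Programming},
161:419--449, 2017.

\bibitem{whitehouse}
J.~Whitehouse, B.~Chugg, D.~Martinez-Taboada, and A.~Ramdas.
Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces.
arXiv:2411.11271, 2024.

\bibitem{zhang2020}
J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra.
Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs for Sections \ref{sec:igt} and \ref{sec:noclip}}
\label{app:ext}

For $a>0$ define the smoothed norm
\begin{align*}
  \phi(x)=\sqrt{a^2+\dn{x}^2}-a.
\end{align*}
Square-root potentials of this kind are familiar in stochastic approximation;
see, for example, \cite{laruelle}. As a convex, nondecreasing, $1$-Lipschitz
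function of the norm, $\phi$ is convex and $1$-Lipschitz. It satisfies
$\max(0,\dn{x}-a)\le\phi(x)\le\dn{x}$.

\begin{Lemma}\label{lem:phi}
Let $x\in\B^\star$ be fixed, let $y$ be a mean-zero random vector in
$\B^\star$, and let $\kappa\in[1,2]$. Then
\begin{align*}
  \E[\phi(x+y)]\le\phi(x)+2\left(\frac{C}{4a}\right)^{\kappa-1}\E\dn{y}^\kappa.
\end{align*}
\end{Lemma}

\begin{proof}
The derivative of $\phi$ at $x$ is
$\ell=\nabla\dn{x}^2/\big(2\sqrt{a^2+\dn{x}^2}\big)$. Since $\phi$ is
$1$-Lipschitz, the remainder $\phi(x+y)-\phi(x)-\langle\ell,y\rangle$ is at
most $2\dn{y}$. By (\ref{eqn:banach}) and the inequality
$\sqrt u\le\sqrt v+(u-v)/(2\sqrt v)$, it is also at most $C\dn{y}^2/(2a)$.
Hence it is at most
\begin{align*}
  2\dn{y}\min\left(1,\frac{C\dn{y}}{4a}\right)
  \le2\dn{y}\left(\frac{C\dn{y}}{4a}\right)^{\kappa-1}.
\end{align*}
Take expectations and use $\E\langle\ell,y\rangle=0$.
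\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:igt}]
Keep the notation of the proof of Theorem \ref{thm:main}, now with
$\Lambda=\rho\eta^2/\alpha^2$. Equations (\ref{eqn:descent}) and
(\ref{eqn:rec}) are unchanged, and (\ref{eqn:clip}) holds with $x_t$ in place
of $w_t$. Integrating the Hessian along a segment gives
\[
  \dn{\nabla F(w')-\nabla F(w_t)-\nabla^2F(w_t)(w'-w_t)}
  \le\tfrac\rho2\|w'-w_t\|^2.
\]
Average this expansion over $w'=w_{t-1}$ and $w'=x_t$ with weights $\beta$ and
$\alpha$. The Hessian terms sum to zero because
$\beta w_{t-1}+\alpha x_t=w_t$, so
\begin{align*}
  \dn{\beta\nabla F(w_{t-1})+\alpha\nabla F(x_t)-\nabla F(w_t)}
  \le\frac{\rho\eta^2}{2}\left(\beta+\frac{\beta^2}{\alpha}\right)
  =\frac{\rho\beta\eta^2}{2\alpha}\le\alpha\Lambda.
\end{align*}
Thus $\dn{q_t}\le\Lambda+r$ as before.

Take $a=\sqrt C\,r$ and put $v_t=\beta\epsilon_{t-1}+\alpha q_t$. Convexity of
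$\phi$, and Lemma \ref{lem:phi} with $\kappa=2$ and $y=\alpha\xi_t$, give
\begin{align}
  \phi(v_t)\le\beta\phi(\epsilon_{t-1})+\alpha(\Lambda+r),\qquad
  \E_{t-1}[\phi(\epsilon_t)]\le\phi(v_t)+2\alpha\sqrt C\,r. \label{eqn:phi}
\end{align}
So Lemma \ref{lem:scalar} applies to $Y_t=\phi(\epsilon_t)/G$ with $\mu=R/G$.
Since $\min(G,\dn{\epsilon_t})\le a+G\min(1,Y_t)$, with probability at least
$1-\delta$ we have
\begin{align*}
  \frac1T\sum_{t=1}^T\min(G,\dn{\epsilon_t})
  \le2\Lambda+7\sqrt C\,r+\frac{2G\log(2/\delta)}{\alpha T}.
\end{align*}
Inserting this in (\ref{eqn:descent}) proves (\ref{eqn:igtbound}). For the
stated parameters, each of $1/(\eta T)$, $\eta$, $\eta^2/\alpha^2$ and
$\alpha^{\frac{p-1}{p}}$ is $O(T^{-\frac{2p-2}{5p-3}})$, while
$\alpha T=bT^{\frac{3p-3}{5p-3}}$. The last assertion of the theorem is proved
in Appendix \ref{app:burnin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noclip}]
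Every step has length $\eta$, so $H=\dn{\nabla F(w_1)}+L\eta T$ bounds
$\dn{\nabla F(w_t)}$ for all $t\le T$. Hence (\ref{eqn:descent}) holds with
$H$ in place of $G$. Put $\Lambda=L\eta/\alpha$,
$r=\sigma\alpha^{\frac{p-1}{p}}$ and $a=\sqrt C\,r$. In (\ref{eqn:rec}) we now
have $\bar g_t=\nabla F(w_t)$, so $\dn{q_t}\le\Lambda$ and
$\E_{t-1}\dn{\alpha\xi_t}^p\le\alpha r^p$. Lemma \ref{lem:phi} with $\kappa=p$
shows that (\ref{eqn:phi}) still holds, because $(\sqrt C/4)^{p-1}\le\sqrt C$.
Applying Lemma \ref{lem:scalar} to $Y_t=\phi(\epsilon_t)/H$ as above gives,
with probability at least $1-\delta$,
\begin{align*}
  \frac1T\sum_{t=1}^T\dn{\nabla F(w_t)}\le\frac{\Delta}{\eta T}+\frac{L\eta}2
  +4\Lambda+14\sqrt C\,r+\frac{4H\log(2/\delta)}{\alpha T}.
\end{align*}
The claim follows on substituting $\Lambda$, $r$ and $H$.
\end{proof}

\section{Accuracy After Burn-in}\label{app:burnin}

Here we use the boundedness of the clipped gradients, through an exponential
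drift argument in the style of Hajek \cite{hajek1982}.

\begin{proof}[Proof of Theorem \ref{thm:burnin}]
The derivation of (\ref{eqn:phi}) used only (\ref{eqn:rec}), the bound
$\dn{q_t}\le\Lambda+r$, and the second moment in (\ref{eqn:clip}). So
(\ref{eqn:phi}), and everything below, holds with or without the modification
(\ref{eqn:igt}), for the corresponding $\Lambda$ and with $r=\alpha\tau$ and
$a=\sqrt C\,r$.

Let $D_t=(\phi(\epsilon_t)-\phi(v_t))/(2r)$. Then
$|D_t|\le\alpha\dn{\xi_t}/(2r)\le1$. By (\ref{eqn:phi}) and (\ref{eqn:clip}),
$\E_{t-1}[D_t]\le\alpha\sqrt C$ and $\E_{t-1}[D_t^2]\le\alpha$. Since
$e^u\le1+u+u^2$ for $|u|\le1$, it follows that
$\E_{t-1}[e^{D_t}]\le e^{\alpha(\sqrt C+1)}$. Define
$\psi_t=2r\log\E[e^{\phi(\epsilon_t)/(2r)}]$. The first inequality in
(\ref{eqn:phi}) and Jensen's inequality $\E[U^\beta]\le\E[U]^\beta$ give
\begin{align*}
  \psi_t\le\beta\psi_{t-1}+\alpha\big(\Lambda+(3+2\sqrt C)r\big).
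\end{align*}
As $\psi_0\le G$, we obtain $\psi_t\le\beta^tG+\Lambda+(3+2\sqrt C)r$. By
Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{align}
  \dn{\epsilon_t}\le a+\psi_t+2r\log(T/\delta)\le\beta^tG+\zeta
  \qquad\text{for all }1\le t\le T. \label{eqn:uniform}
\end{align}
We work on this event. For $t\ge t_0$ we have
$\beta^tG\le e^{-\alpha t}G\le\zeta$, which proves (i).

By (\ref{eqn:smooth}) and (i),
\[
  F(w_{t+1})\le F(w_t)-\eta\left(\dn{m_t}-2\zeta-L\eta/2\right).
\]
This gives the first half of (ii). The second half follows from (i) and the
triangle inequality.

For (iii), equations (\ref{eqn:descent}) and (\ref{eqn:uniform}) bound the
average gradient norm by
$A=\frac{\Delta}{\eta T}+\frac{L\eta}2+2\zeta+\frac{2G}{\alpha T}$. If
$t_0\le T/2$, then some $k$ with $t_0\le k\le T$ has
$\dn{\nabla F(w_k)}\le2A$. For the minimizing index $t$, two uses of (i) give
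\[
  \dn{\nabla F(w_t)}\le\dn{m_t}+2\zeta\le\dn{m_k}+2\zeta\le2A+4\zeta.\qedhere
\]
\end{proof}

\end{document}
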